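# How Many Particles Does Gradual Pruning Need? Sharp Thresholds for Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparsity Evolutionary Fokker-Planck-Kolmogorov (SFPK) framework of Mo et al. (2025) tries to follow the optimal subnetworks with a population of locally moving masks. We determine the best worst-case guarantee available to such populations in the following setting. Masks are binary, visit every sparsity level, and newly prune at most $s$ weights per level. The loss is smooth and strongly convex with condition number $\kappa$, and the dense model minimizes it.

With frozen weights, a dimension-independent number of particles can keep its best member arbitrarily close to optimal **if and only if $\kappa\le s+1$**. For larger $\kappa$, the infimum of the attainable approximation ratios is exactly
$$\frac{\kappa^2s}{(\kappa-1)(s+1)^2}.$$
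Every fixed ratio strictly between $1$ and this value takes $\Theta(\log d)$ particles in dimension $d$. With exact retraining and no regrowth, the threshold is the Kantorovich constant $(\kappa+1)^2/(4\kappa)$, and beating it takes $\Theta(d)$ particles. For frozen weights we also find the optimal dimension-free ratios of a single trajectory, $\Theta(\kappa)$, of a distribution judged by expected loss, $\Theta(1+\kappa/\sqrt s)$, and of the better of two particles, $\Theta(1+\kappa/s)$. The lower bounds are unconditional and use explicit quadratics. The upper bounds are existence results.

## 1 Introduction

Neural pruning asks for the best subnetwork of a prescribed size. Since this is a hard combinatorial problem, many methods approach it through a sequence of small changes to the dense model. Mo et al. (2023) formalized the idea as an ODE in the sparsity. Mo et al. (2025) replaced the single trajectory by a distribution of masks, transported by local kernels and simulated with particles.

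*Can local changes keep up with the optimum?* Both works rely on regularity assumptions to obtain a positive answer. We ask what holds for every loss with a given condition number $\kappa$. The baseline is magnitude pruning (Han et al., 2015), whose excess loss is always within a factor $\kappa$ of optimal. We give the particles full knowledge of the loss and unlimited computation, so our lower bounds apply to any drift, interaction kernel or noise that respects the locality constraint.

*What does a population gain over one trajectory?* A group of weights can be cheap to remove as a whole and expensive to remove in part. A single trajectory pays for the expensive intermediate masks. In a population, one particle can cross them while another holds a good mask. This fails when preparations for many future levels must be under way at once, and we locate exactly where that happens.

**Contributions.** For binary masks and smooth strongly convex losses minimized by the dense model:

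1) We find the exact ratio at which the necessary number of particles changes from $O(1)$ to $\Theta(\log d)$ under frozen weights, for every $\kappa$ and $s$ (Section 4.2).

2) With retraining and no regrowth, we find the exact ratio at which it changes from $O(1)$ to $\Theta(d)$ (Section 4.3).

3) For frozen weights, we determine up to absolute constants the power of one trajectory, of a mask distribution, and of any fixed number of particles. We also show that averaging binary masks and thresholding returns the worst-case ratio to order $\kappa$ (Section 4.4).

## 2 Related Work

It is classical that optimal subsets need not be nested. Cover & Van Campenhout (1977) showed that any ordering of feature subsets compatible with inclusion can occur in Gaussian classification. Their result places no bound on conditioning. Lin et al. (2026) study the computational barrier posed by the condition number at a single target sparsity. Our bounds concern the whole sparsity path and use no complexity assumption. We know of no earlier bounds relating conditioning, locality and population size.

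Incremental optimization seeks one nested sequence that is good at every cardinality. Constant ratios are known for several minimization problems (Lin et al., 2010) and for classes of monotone maximization problems (Bernstein et al., 2017; Bienkowski et al., 2026). Dütting et al. (2024) find tight ratios for online submodular maximization with a constant number of changes per step. These results do not cover pruning losses, but we borrow three devices from them. Geometrically growing epochs are standard in this literature. Disjoint regions of many sizes appear in the lower bound of Bernstein et al. (2017). Switching between checkpoints at a random time comes from Dütting et al. (2024).

## 3 Preliminaries

**Basic Notations.** Let $[k]=\{1,\dots,k\}$, and let $\|\cdot\|$ be the Euclidean norm. The dense model is $\theta\in\mathbb R^d$. We identify a mask with its set $S$ of *pruned* coordinates and call $|S|$ its *level*. The vector $\theta_S$ equals $\theta$ on $S$ and zero elsewhere. The *mass* of $S$ is $w(S)=\|\theta_S\|^2$. We order the coordinates so that $a_i=\theta_i^2$ is nondecreasing, and put $M_k=w([k])$.

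**Neural Pruning.** Let $g(x)$ be the excess loss of the model $\theta-x$. Fix $\kappa>1$. An *instance* is a pair $(\theta,g)$ with $g$ differentiable, $g(0)=0$, $\nabla g(0)=0$, and
$$\|y\|^2\le g(x+y)-g(x)-\langle\nabla g(x),y\rangle\le\kappa\|y\|^2\qquad\text{for all }x,y.\tag{1}$$
After rescaling, this covers every smooth strongly convex loss with condition number at most $\kappa$ and minimizer $\theta$. The *frozen* and *retrained* losses are
$$L(S)=g(\theta_S),\qquad \bar L(S)=\min\{g(z):z_S=\theta_S\}.$$
The first is the pruning objective of Mo et al. (2025), measured from the dense model's loss. For quadratic $g$, the second is the objective of Optimal Brain Surgeon (Hassibi & Stork, 1992). Their minima at level $k$ are $\mathrm{OPT}_k$ and $\overline{\mathrm{OPT}}_k$. By (1),
$$w\le\bar L\le L\le\kappa w,\qquad M_k\le\overline{\mathrm{OPT}}_k\le\mathrm{OPT}_k\le\kappa M_k.\tag{2}$$

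**Magnitude Pruning.** By (2), the mask $[k]$ is within a factor $\kappa$ of optimal. More generally, let $S\langle m\rangle$ be the mask $S$ resized to level $m$. If $m\ge|S|$, we add the smallest missing indices. Otherwise we delete the smallest indices of $S$.

## 4 Methodology

We first define local evolutions (Definition 1). We then give the thresholds without and with retraining (Propositions 1 and 2), and compare ways of using a population (Proposition 3).

### 4.1 Local Sparsity Evolution

**Definition 1 (Trajectories, Populations and Flows).** Let $s\ge1$ be an integer. A *trajectory of speed $s$* is a sequence $S_0,\dots,S_d$ with $|S_k|=k$ and $|S_{k+1}\setminus S_k|\le s$. Speed $1$ means no regrowth.

- A *population* is a family of $n$ such trajectories, called particles. It has *ratio $R$* if at every level $k$ some particle satisfies $L(S_k)\le R\,\mathrm{OPT}_k$.
- A *flow* is a random such trajectory. It has *ratio $R$* if $\mathbb E L(S_k)\le R\,\mathrm{OPT}_k$ for every $k$.

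Let $N_d(\kappa,s,R)$ be the least $n$ such that every $d$-dimensional instance has a population of size $n$, speed $s$ and ratio $R$. Define $\bar N_d(\kappa,R)$ in the same way with $\bar L$, $\overline{\mathrm{OPT}}$ and $s=1$.

**Remark 1.** Binary masks at consecutive levels have squared distance $2|S_{k+1}\setminus S_k|-1$. Thus bounded speed is the localization constraint of Mo et al. (2025, Eq. 5), imposed on the subnetworks themselves, and any chain of such local kernels defines a flow. Their algorithm moves soft masks and then polarizes them, which can cause jumps. Our bounds concern the speed of the resulting binary masks and do not restrict a method that lets these jump freely.

### 4.2 A Sharp Threshold for Particle Populations

Define
$$\Gamma(\kappa,s)=\begin{cases}1,&\kappa\le s+1,\\[1mm] \dfrac{\kappa^2s}{(\kappa-1)(s+1)^2},&\kappa>s+1.\end{cases}$$

**Proposition 1 (Threshold with Frozen Weights).** *Fix $\kappa>1$ and $s\ge1$, and write $\Gamma=\Gamma(\kappa,s)$.*

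*(a) For every $\varepsilon\in(0,1]$ and every $d$, we have $N_d(\kappa,s,(1+\varepsilon)\Gamma)=O(\kappa\varepsilon^{-2}\log(2\kappa/\varepsilon))$.*

*(b) If $1<R<\Gamma$, then $N_d(\kappa,s,R)=\Theta(\log d)$ as $d\to\infty$, with constants depending on $\kappa,s,R$. The lower bound holds for quadratic $g$ and $\theta\in\{0,1\}^d$.*

The proof is given in Appendices A.2 and A.3. The upper bounds use the following construction, where an *epoch* is an interval of levels on which $M_k$ is nearly constant.

**Algorithm 1** Relay population

1. Deal the epochs to the particles in rotation.
2. When a particle finishes an epoch at mask $U$, take an optimal mask $D$ for the first level of its next epoch, which is $t$ levels ahead.
3. Over these $t$ steps, prune the best subset of $D\setminus U$ of size $t$ or $\min(st,|D\setminus U|)$. Regrow weights of $U$ as needed to stay at the correct level.
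4. Cross the new epoch by magnitude pruning.

**Remark 2.** The formula comes from Step 3. Some fraction $p$ of a mask can always be removed at no more than $\varphi(p)$ times the cost of the whole mask, where
$$\varphi(p)=\kappa p-(\kappa-1)p^2.$$
A particle that must remove a fraction $p$ can remove up to $sp$. When $\kappa>s+1$, the worst case places $p$ and $sp$ symmetrically about the top of this parabola.

### 4.3 A Sharp Threshold under Retraining

**Proposition 2 (Threshold with Retraining and No Regrowth).** *Fix $\kappa>1$ and let $K=(\kappa+1)^2/(4\kappa)$.*

*(a) For every $\varepsilon\in(0,1]$ and every $d$, we have $\bar N_d(\kappa,(1+\varepsilon)K)=O(\kappa\varepsilon^{-2}\log(2\kappa/\varepsilon))$.*

*(b) If $1\le R<K$, then $\bar N_d(\kappa,R)=\Theta(d)$ as $d\to\infty$, with constants depending on $\kappa,R$. The lower bound holds for quadratic $g$.*

The proof is given in Appendices A.2 and A.3.

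**Remark 3.** With $d$ particles, each level can have its own exactly optimal particle. So any fixed improvement on $K$ needs, up to a constant factor, as many particles as exact optimality. The bound covers forward selection as well as backward elimination, since both produce nested masks.

### 4.4 Trajectories, Flows and Pairs

Let $R_n(\kappa,s)$ be the infimum of the ratios that $n$ particles of speed $s$ can attain on all instances in all dimensions, with frozen weights. Define $R_{\rm flow}(\kappa,s)$ likewise for flows.

**Proposition 3 (Optimal Dimension-Free Ratios).** *With absolute implied constants,*
$$R_1=\Theta(\kappa),\qquad R_{\rm flow}=\Theta\Big(1+\frac{\kappa}{\sqrt s}\Big),\qquad R_n=\Theta\Big(1+\frac\kappa s\Big)\quad\text{for every }n\ge2.$$
*Moreover:*

*(a) There is a quadratic instance with $\theta=(1,\dots,1)$ and $d=O(s^2)$ on which every flow of speed $s$ has ratio at least $1+(\kappa-1)/(24\lceil\sqrt s\rceil)$.*

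*(b) Fix $n$ and $s$. Suppose a population outputs at level $k$ the $k$ coordinates pruned by the most particles, with ties broken by index. The worst-case ratio of this output is at least $(\kappa+1)/4$, however the population is chosen.*

The proof is given in Appendices A.3 and A.4.

**Remark 4.** The second particle already gives the full order of improvement available to any fixed population. Judging the population by expected loss, as SFPK does, reduces the benefit of speed from $s$ to $\sqrt s$. Averaging and thresholding, the binary version of the SFPK-pruner's last step, removes that benefit.

**Remark 5.** Part (a) rules out exact tracking in the worst case for every $\kappa>1$ and every fixed speed. Mo et al. (2025, Proposition 6) state exact tracking in their soft model under assumptions on the optimal loss $v(t)$ at sparsity $t$. Those assumptions cannot hold together as written. Their (A1) makes $v$ strictly increasing. Their (A4) requires $v(t')<v(t)+\beta(t'-t)^2$ for all $t<t'$, and summing this over ever finer partitions makes $v$ nonincreasing.

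## 5 Conclusions

For smooth strongly convex losses, bounded populations of local binary masks have exact worst-case limits: $\Gamma(\kappa,s)$ with frozen weights, and $K$ with retraining and no regrowth. Our constructions use optimal solutions of one-shot problems at selected levels, so they are not efficient algorithms. The instances behind the two thresholds contain zero weights, and the retraining instance uses exponentially different magnitudes. We leave open the number of particles exactly at the thresholds, and the threshold when retraining and regrowth are combined.

## A Theoretical Results

### A.1 Basic Estimates

Taking $y=-\nabla g(x)/(2\kappa)$ in (1) and using $g\ge0$ gives $\|\nabla g\|^2\le4\kappa g$. Hence $\sqrt g$ is $\sqrt\kappa$-Lipschitz, and
$$\big|\sqrt{L(S)}-\sqrt{L(T)}\big|\le\sqrt{\kappa\,w(S\triangle T)}.\tag{3}$$
The sequence $M_k$ is convex with $M_0=0$, so $M_k/k$ is nondecreasing. For $|S|=k$, put $h(S)=|S\setminus[k]|=|[k]\setminus S|$.

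**Lemma 1 (Elementary Moves).** *Let $|S|=k$.*

*(a) If $m\ge k$, passing to $S\langle m\rangle$ adds mass at most $M_m-M_k$ and does not increase $h$.*

*(b) If $m<k$, it removes mass at most $(1-m/k)w(S)$ and increases $h$ by at most $k-m$.*

*(c) Let $|S'|=k+t$ with $t\ge1$. Then $|S'\setminus S|\le t+h(S)+h(S')$. If $|S'\setminus S|\le st$, a path of speed $s$ joins $S$ to $S'$ through subsets of $S\cup S'$.*

*Proof.* (a) It suffices to consider one step. The smallest missing index is at most $k+1$. If $S=[k]$, the result is $[k+1]$. Otherwise the step fills a missing index of $[k]$, so $h$ cannot increase.

(b) The deleted coordinates are the $k-m$ lightest in $S$. Also, $|[m]\setminus S\langle m\rangle|\le|[k]\setminus S|+k-m$.

(c) We have $S'\setminus S\subseteq(S'\setminus[k+t])\cup([k+t]\setminus[k])\cup([k]\setminus S)$. For the path, write $|S'\setminus S|=u_1+\dots+u_t$ with $1\le u_i\le s$. At step $i$, add $u_i$ elements of $S'\setminus S$ and delete $u_i-1$ elements of $S\setminus S'$. □

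**Lemma 2 (Partial Masks).** *For $1\le m\le|D|$, some $T\subseteq D$ of size $m$ has $L(T)\le\varphi(m/|D|)L(D)$. Moreover, $1\le\Gamma\le\kappa$, and for $p\in[0,1]$,*
$$\min\{\varphi(p),\varphi(\min(sp,1))\}\le\Gamma.\tag{4}$$

*Proof.* Let $x=\theta_D$ and $p=m/|D|$, and choose $T$ uniformly. Then $\mathbb E\theta_T=px$ and $\mathbb E\|\theta_T-px\|^2=p(1-p)\|x\|^2$. By smoothness, and then by convexity of $g-\|\cdot\|^2$,
$$\mathbb EL(T)\le g(px)+\kappa p(1-p)\|x\|^2\le p\,g(x)+(\kappa-1)p(1-p)\|x\|^2\le\varphi(p)g(x).$$

Next, note that
$$\varphi(p)-1=(1-p)\big((\kappa-1)p-1\big).\tag{5}$$
Suppose $\kappa\le s+1$. If $sp\ge1$, then (4) follows from $\varphi(1)=1$. Otherwise (5) gives $\varphi(p)\le1$.

Suppose $\kappa>s+1$, and put
$$p_*=\frac{\kappa}{(\kappa-1)(s+1)}.$$
Then $sp_*<1$. The points $p_*$ and $sp_*$ are symmetric about the vertex of $\varphi$, and $\varphi(p_*)=\varphi(sp_*)=\Gamma$. In particular, $1=\varphi(1)<\Gamma\le\kappa$. If $p\le p_*$, the first term in (4) is at most $\Gamma$. Otherwise the second is. □

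**Lemma 3 (The Value of Retraining).** *If $T\subseteq D$, then $L(T)\le K\bar L(D)$.*

*Proof.* Let $z$ attain $\bar L(D)$, and put $x=\theta_T$ and $y=z-x$. Then $x\perp y$. We must show $g(x)\le Kg(z)$, and may assume $x\ne0$.

**Step 1: quadratics.** Let $I\preceq A\preceq\kappa I$. The Kantorovich inequality (Horn & Johnson, 2013, Section 7.4) states that $(x^\top Ax)(x^\top A^{-1}x)\le K\|x\|^4$. Cauchy–Schwarz gives $\|x\|^4=\langle x,z\rangle^2\le(x^\top A^{-1}x)(z^\top Az)$. Together these yield the classical bound $x^\top Ax\le Kz^\top Az$.

**Step 2: general losses.** The function $\psi=(g-\|\cdot\|^2)/(\kappa-1)$ is convex and nonnegative. Put $c=z-\nabla\psi(z)/2$ and $e=\psi(z)-\|z-c\|^2$. Applying (1) at $0$ and at $z$ gives, for all $u$,
$$\psi(u)\le\|u\|^2,\qquad\psi(c+u)\le e+\|u\|^2.$$
In particular $e\ge0$. For $t\in[0,1]$ and $u=x-tc$, convexity gives
$$\psi(x)\le t\psi(c+u)+(1-t)\psi(u)\le e+\|x-tc\|^2.$$
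Define
$$\alpha(t)=\|x\|^2+(\kappa-1)\|x-tc\|^2,\qquad\beta(t)=\|z\|^2+(\kappa-1)\|z-tc\|^2.$$
Then $g(x)\le(\kappa-1)e+\min_{[0,1]}\alpha$ and $g(z)=(\kappa-1)e+\beta(1)$. Since $K\ge1$, it suffices to show $\min_{[0,1]}\alpha\le K\beta(1)$. Observe that
$$\alpha(t)-\beta(t)=2(\kappa-1)t\langle y,c\rangle-\kappa\|y\|^2.$$

If $\langle y,c\rangle\le0$, then $\alpha(1)\le\beta(1)$. If $\langle x,c\rangle\le0$, then $\langle z-c,x\rangle\ge\|x\|^2$, so $\|z-c\|\ge\|x\|$ and $\alpha(0)\le\beta(1)$.

Otherwise the minimizers of $\alpha$ and $\beta$ over $\mathbb R$ satisfy $0<t_\alpha<t_\beta$. Step 1, applied to the quadratic form $\|\cdot\|^2+(\kappa-1)\operatorname{dist}(\cdot,\mathbb Rc)^2$, gives $\alpha(t_\alpha)\le K\beta(t_\beta)$. This finishes the proof if $t_\alpha\le1$. If $t_\alpha>1$, then $\alpha-\beta$ increases and $\beta$ decreases on $[1,t_\alpha]$. Hence
$$\alpha(1)-\beta(1)\le\alpha(t_\alpha)-\beta(t_\alpha)\le(K-1)\beta(t_\alpha)\le(K-1)\beta(1).\qquad\square$$

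### A.2 Upper Bounds in Propositions 1 and 2

Fix $\varepsilon\in(0,1]$, and set $\gamma=\varepsilon/20$ and $\delta=\gamma^2/\kappa$. Write $O_k$ for $\mathrm{OPT}_k$ in the frozen case and for $\overline{\mathrm{OPT}}_k$ in the retrained case. In both cases we bound $L$, which dominates $\bar L$.

One extra particle follows $[k]$ and serves the levels with $M_k=0$. The *epochs* are the nonempty sets
$$\{k:(1+\delta)^j\le M_k<(1+\delta)^{j+1}\},\qquad j\in\mathbb Z.$$

**Step 1: the optimum cannot fall much within an epoch.** Let $k$ be the first level of an epoch and $m$ any level in it. We claim
$$\sqrt{O_k}\le(1+\gamma)\sqrt{O_m}.\tag{6}$$
In the retrained case this follows from monotonicity of $\bar L$. In the frozen case, $k/m\ge M_k/M_m\ge1-\delta$. Shrinking an optimal mask from level $m$ to level $k$ therefore removes mass at most $\delta O_m$, and (3) gives (6).

**Step 2: serving an epoch.** Suppose a particle is at a mask $U$ of level $l<k$, with
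$$w(U)\le\delta M_k.\tag{7}$$
Put $t=k-l$, let $D$ attain $O_k$, and let $D'=D\setminus U$. Then $|D'|=t+|U\setminus D|$.

Take any $T\subseteq D'$ with $t\le|T|\le st$. Form $S$ by adding $T$ to $U$ and deleting $|T|-t$ elements of $U$. The particle can reach $S$ at level $k$ by Lemma 1(c), and it then follows $S\langle m\rangle$ through the epoch. We have $S\triangle T\subseteq U$ and $M_m-M_k\le\delta M_k$. So (3) gives
$$\sqrt{L(S\langle m\rangle)}\le\sqrt{L(T)}+2\gamma\sqrt{O_k}.$$
Together with (6), this shows that for $C\ge1$,
$$L(T)\le C(1+\gamma)^2O_k\quad\Longrightarrow\quad L(S\langle m\rangle)\le C(1+\gamma)^8O_m\ \text{ throughout the epoch}.\tag{8}$$

In the frozen case, (3) and (7) give $L(D')\le(1+\gamma)^2O_k$. We use three choices of $T$.

- (i) *Frozen weights, speed $s$.* Lemma 2, with $|T|=t$ or $|T|=\min(st,|D'|)$, gives $C=\Gamma$.
- (ii) *Retraining, speed $1$.* By Lemma 3, any $T$ of size $t$ gives $C=K$.
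- (iii) *Frozen weights, speed $1$, and $|U\setminus D|\le\delta t$.* Here $t/|D'|\ge1-\delta$. Lemma 2 with $|T|=t$, together with (5), gives $C=1+\kappa\delta=1+\gamma^2$.

The resulting ratios are at most $(1+\varepsilon)\Gamma$, $(1+\varepsilon)K$ and $1+\varepsilon$, respectively.

In all three cases $C\le2\kappa$. By (2) and (8), a particle that finishes an epoch at level $l$ has mass at most $AM_l$, where $A=2^9\kappa^2$. So (7) holds for its next epoch whenever
$$M_k\ge(A/\delta)M_l.\tag{9}$$
For its first epoch we take $U=\varnothing$, which satisfies both (7) and the condition in (iii). After its last epoch it continues by magnitude pruning.

**Step 3: a dimension-free schedule.** Deal the epochs in rotation to $n$ particles. Consecutive epochs of one particle satisfy $M_k\ge(1+\delta)^{n-1}M_l$. Hence $n=O(\delta^{-1}\log(A/\delta))$ ensures (9). Choices (i) and (ii) prove Propositions 1(a) and 2(a).

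**Step 4: a logarithmic schedule.** Let $\nu_k=M_k/a_k\in[1,d]$. Every index above $k$ has mass at least $a_k$, and $|[k]\setminus D|=|D\setminus[k]|$. Thus, under (7),
$$|U\setminus D|\le|U\setminus[k]|+|D\setminus[k]|\le\frac{w(U)+w(D)}{a_k}\le2\kappa\nu_k.\tag{10}$$

Classify the epochs by $c=\lfloor\log_2\nu_k\rfloor$, where $k$ is the first level. There are at most $1+\log_2d$ classes. In class $c$, list the first levels as $k_1<k_2<\cdots$, and put $q=1+\lceil1/\delta\rceil$. Then $M_{k_{i+q}}\ge(1+\delta)^{q-1}M_{k_i}\ge2M_{k_i}$. Consequently,
$$k_{i+q}-k_i\ge\frac{M_{k_{i+q}}-M_{k_i}}{a_{k_{i+q}}}\ge\frac{\nu_{k_{i+q}}}2\ge2^{c-1}.$$

Let $J=\lceil\max\{8\kappa/\delta,\log_2(A/\delta)\}\rceil$, and deal this class in rotation to its own $1+qJ$ particles. A particle finishing the $i$th epoch at level $l<k_{i+1}$ next serves the level $k=k_{i+1+qJ}$. Then $M_k\ge2^JM_l$, which gives (9). Also,
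$$t\ge J2^{c-1}\ge J\nu_k/4\ge2\kappa\nu_k/\delta.$$
By (10), choice (iii) applies. Hence $O(\kappa^3\varepsilon^{-4}\log(2d))$ particles of speed $1$ attain ratio $1+\varepsilon$. This proves the upper bound in Proposition 1(b).

For the upper bound in Proposition 2(b), pass one nested trajectory through an optimal mask at each level. □

### A.3 Lower Bounds

A *block instance* has disjoint blocks $B_j$ of sizes $b_j$. The weights equal $1$ on the blocks and $0$ elsewhere, and
$$g(x)=\kappa\|x\|^2-(\kappa-1)\sum_j\frac{\langle\mathbf 1_{B_j},x\rangle^2}{b_j}.$$
This form has eigenvalues in $\{1,\kappa\}$. With $p_j=|S\cap B_j|/b_j$,
$$L(S)=\sum_jb_j\varphi(p_j)=w(S)+(\kappa-1)\sum_jb_jp_j(1-p_j).\tag{11}$$

*Proof of the lower bound in Proposition 1(b).* Here $\kappa>s+1$. Since $\varphi\ge\Gamma>R$ on $[p_*,sp_*]$, there is $\eta\in(0,1]$ with $\varphi>R$ on $[p_*-\eta,sp_*+\eta]$. Fix an integer $Q\ge(R+1)/\eta$.

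For large $d$, take $r=\lfloor\log_Q(d/3)\rfloor$ blocks of sizes $b_j=Q^j$, $1\le j\le r$. The number $Z$ of zero weights is then at least $b_r$. At level $k_j=Z+\lfloor p_*b_j\rfloor$, pruning $B_j$ and $k_j-b_j$ zero weights shows that $\mathrm{OPT}_{k_j}\le b_j$.

A population of ratio $R$ thus contains a particle with $L(S_{k_j})\le Rb_j$. Let $x_i=|S_{k_j}\cap B_i|$ and $x=\sum_{i\ge j}x_i$. Counting coordinates gives
$$x\ge p_*b_j-1-\sum_{i<j}b_i\ge(p_*-2/Q)b_j\ge(p_*-\eta)b_j.$$
By (11),
$$L(S_{k_j})\ge\sum_{i\ge j}\Big(\kappa x_i-(\kappa-1)\frac{x_i^2}{b_i}\Big)\ge\kappa x-(\kappa-1)\frac{x^2}{b_j}=b_j\varphi(x/b_j).$$
The choice of $\eta$ forces $x>(sp_*+\eta)b_j$. Therefore
$$(sp_*+\eta)b_j<w(S_{k_j})\le Rb_j.$$
The mass changes by at most $s$ per step, and $sp_*<1$. Going back to level $Z$, we obtain
$$\eta b_j<w(S_Z)<(R+1)b_j.$$
These ranges are disjoint for $j=1,\dots,r$. So the population holds at least $r$ distinct masks at the single level $Z$. □

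*Proof of the lower bound in Proposition 2(b).* Choose an integer $C$ with $K(C-1)/C>R$, and put $r=\lfloor d/(C+1)\rfloor$. Let $\Lambda\ge2$ be large. For each $j\le r$, take a set $B_j$ of $C$ weights equal to $\Lambda^{j/2}$ and one zero weight $o_j$. Set any remaining weights to $\Lambda^{(r+1)/2}$. Define
$$v_j=\frac{\mathbf 1_{B_j}/\sqrt C+\mathbf 1_{\{o_j\}}}{\sqrt2},\qquad g(x)=\kappa\|x\|^2-(\kappa-1)\sum_j\langle v_j,x\rangle^2.$$
This form has eigenvalues in $\{1,\kappa\}$ and separates over the groups $B_j\cup\{o_j\}$.

In the orthonormal pair $\mathbf 1_{B_j}/\sqrt C$, $\mathbf 1_{\{o_j\}}$, its matrix has diagonal entries $(\kappa+1)/2$ and off-diagonal entries $-(\kappa-1)/2$. The Schur complement is $2\kappa/(\kappa+1)$. Let
$$P_j=B_1\cup\dots\cup B_j\cup\{o_1,\dots,o_r\},\qquad D_j=P_j\setminus\{o_j\}.$$
Retraining $o_j$ and bounding the earlier groups by (2) gives
$$\bar L(D_j)\le C\Lambda^j\Big(\frac{2\kappa}{\kappa+1}+\frac{2\kappa}\Lambda\Big).$$

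Let $S\ne D_j$ have the same size. If $S\not\subseteq P_j$, then $\bar L(S)\ge\Lambda^{j+1}$. Otherwise $S$ contains $o_j$ and at least $C-1$ elements of $B_j$. Every feasible $z$ then has $z_{o_j}=0$, so
$$g(z)\ge\frac{\kappa+1}2\|z_{B_j}\|^2\ge\frac{\kappa+1}2(C-1)\Lambda^j.$$
For $\Lambda$ large in terms of $\kappa,R,C$, both cases give $\bar L(S)>R\bar L(D_j)$. So some particle must visit each $D_j$.

For $i<j$, we have $|D_i|<|D_j|$ and $o_j\in D_i\setminus D_j$. No nested trajectory visits both masks, so $r$ particles are necessary. □

*Proof of Proposition 3(a).* Let $q=\lceil\sqrt s\rceil$ and $b=q^2$. Take a block instance with one block of each size $4b,\dots,6b-1$ and no zero weights. Then $\mathrm{OPT}_k=k$ for $4b\le k<6b$. Let $\Delta(S)$ be the Hamming distance from $S$ to the nearest union of blocks. By (11),
$$L(S)\ge|S|+(\kappa-1)\Delta(S)/2.$$

Split these $2b$ levels into $q$ intervals of $2q$ levels. We claim that every trajectory has $\sum_k\Delta(S_k)\ge b$ on each interval. This is clear if some term is at least $b$.

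Otherwise, each nearest union has size in $(3b,7b)$ and is therefore a single block. At consecutive levels, these blocks are at distance less than $2b+2s\le4b$, so they coincide. Calling this block $B$, we get
$$\sum_k\Delta(S_k)\ge\sum_k\big|k-|B|\big|\ge q^2=b.$$

Summing over the intervals and taking expectations, some $k\in[4b,6b)$ has $\mathbb E\Delta(S_k)\ge q/2$. The ratio at this level is at least $1+(\kappa-1)q/(24b)=1+(\kappa-1)/(24q)$. □

*Proof of Proposition 3(b) and of the lower bounds on $R_n$.* Take one block of size $b$ and $b$ zero weights. Then $\mathrm{OPT}_k\le b$ at every level. Along any trajectory, the pruned fraction of the block goes from $0$ to $1$ in steps of size at most $s/b$. It passes within $s/b$ of $1/2$. Letting $b\to\infty$ gives $R_1\ge\varphi(1/2)=(\kappa+1)/4$ for every fixed speed.

In (b), at most $n(2s-1)$ coordinates change their vote count between consecutive levels. Changing one count alters the top $k$ coordinates by at most one swap, and raising $k$ adds one coordinate. The output is therefore a single trajectory of speed at most $2ns$, and the same bound applies.

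Finally, Proposition 1(b) gives $R_n\ge\Gamma\ge\max\{1,\kappa/(4s)\}$ for every $n$. □

### A.4 Upper Bounds in Proposition 3

Magnitude pruning gives $R_1\le\kappa$. For the other bounds, we cover the levels by good nested paths whose distances from their neighbors are controlled by their lengths.

**Lemma 4 (Overlapping Tracks).** *Let $0<\tau\le1/2$, and put $F=L+2\tau\kappa w$ and $Y_m=100(1+2\tau\kappa)\mathrm{OPT}_m$. There are integers $0=k_0<\dots<k_J=d<k_{J+1}=d+1$ with $k_1=1$, intervals of levels $W_j$, and nested masks $T^j_m$ of level $m$ for $m\in W_j$, with the following properties. Write $\ell_j=k_{j+1}-k_j$.*

*(a) $W_j\supseteq[k_j,k_{j+1}-1]$. If $j<J$, then $W_j\supseteq[k_j,k_{j+2}-2]$.*

*(b) $F(T^j_m)\le Y_{m'}$ for all $m,m'\in W_j$.*

*(c) $h(T^i_m)\le7\ell_j/\tau$ whenever $|i-j|\le1$ and $m\in W_i$.*

*Proof.* Let $D_k$ minimize $F$ at level $k$, and put $v_k=\sqrt{F(D_k)}$ and $h_k=h(D_k)\le k$. By (2), $100v_k^2\le Y_k$. By (3), changing a mask on a set of mass $u$ changes $\sqrt F$ by at most $\sqrt{2\kappa u}$. In particular, for any $S$, a change of mass at most $\tau w(S)$ costs at most $\sqrt{F(S)}$.

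**Step 1: nearby levels.** Let $|l-k|\le\tau h_k$. The set $D_k$ has $h_k$ indices above $k$, so $M_{k+h_k}-M_k\le w(D_k)$. Convexity of $M$ gives $|M_l-M_k|\le\tau w(D_k)$.

By Lemma 1(a), enlarging any mask between these two levels adds at most $v_k$ to $\sqrt F$. By Lemma 1(b), shrinking any mask between them removes at most a fraction $\tau$ of its mass, and so at most doubles $\sqrt F$. It follows that
$$v_l\le2v_k,\qquad\sqrt{F(D_l\langle k\rangle)}\le4v_k,\qquad\text{and}\quad v_k\le2v_l\ \text{ if }l\ge k.\tag{12}$$

**Step 2: a Lipschitz radius.** Define
$$\rho_k=\min_{0\le l\le d}\big(\tau h_l+|l-k|\big).$$
This is $1$-Lipschitz in $k$, with $\rho_0=\rho_d=0$ and $\rho_k\le\tau h_k$. Take a minimizing $l$ and set $E_k=D_l\langle k\rangle$. Then $|l-k|\le\tau h_k$, and Lemma 1 gives $h(E_k)\le h_l+|l-k|\le\rho_k/\tau$. For all levels $m,m'\in[k,k+\rho_k]$, Step 1 and Lemma 1(a) yield
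$$\sqrt{F(E_k\langle m\rangle)}\le5v_k\le10v_{m'},\qquad h(E_k\langle m\rangle)\le\rho_k/\tau.\tag{13}$$

**Step 3: checkpoints.** Starting from $k_0=0$, put $\ell_j=1+\lfloor\rho_{k_j}/4\rfloor$. Since $\rho_k\le d-k$, the sequence $k_j$ hits $d$. Set $W_j=[k_j,k_j+\rho_{k_j}]$ and $T^j_m=E_{k_j}\langle m\rangle$. Then (13) gives (b).

The first inclusion in (a) is immediate. For the second, write $\rho=\rho_{k_j}$. We have $\rho_{k_{j+1}}\le1+5\rho/4$, so
$$k_{j+2}-2-k_j\le\lfloor\rho/4\rfloor+\lfloor1/4+5\rho/16\rfloor\le\rho.$$
Here both floors vanish if $\rho<1$, and their sum is at most $13\rho/16$ otherwise.

For (c), note that $\rho_{k_j}<4\ell_j$ and $\rho_{k_{j+1}}<5\ell_j$. Also, $\rho_{k_{j-1}}\le\rho_{k_j}+1+\rho_{k_{j-1}}/4$ gives $\rho_{k_{j-1}}<7\ell_j$. Now apply (13). □

By Lemmas 1(c) and 4(c), masks on the tracks $j-1,j,j+1$ that are $t\ge1$ levels apart can be joined at speed $s$ whenever
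$$(s-1)t\ge14\ell_j/\tau.\tag{14}$$

**Two particles.** If $s<30$, magnitude pruning has ratio $\kappa\le30\kappa/s$. Otherwise take $\tau=15/s$. Particle $j\bmod2$ follows track $j$ on $[k_j,k_{j+1}-1]$. Particle $1$ can reach its first track because $k_1=1$.

For $1\le j<J$, the other particle moves from $T^{j-1}_{k_j-1}$ to $T^{j+1}_{k_{j+1}}$. It has $t=\ell_j+1$ steps, which satisfies (14). After its last track, each particle continues by magnitude pruning. Lemma 4(b) gives
$$R_n\le R_2\le100(1+30\kappa/s)\qquad(n\ge2).$$

**Flows.** If $s<56^2$, magnitude pruning has ratio $\kappa\le56\kappa/\sqrt s$. Otherwise take $\tau=1/\sqrt s$ and
$$\beta=\frac{14}{\tau(s-1)}\le28\tau\le\frac12.$$

Start on track $0$. For each $1\le j\le J$, put $t=\lceil\beta\ell_j\rceil\le\ell_j$, and choose $a$ uniformly from $\{k_j-1,\dots,k_{j+1}-1-t\}$. Follow track $j-1$ until level $a$, move to $T^j_{a+t}$ as in Lemma 1(c), and continue on track $j$. Lemma 4(a) and (14) show that this is a trajectory of speed $s$.

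Fix $m\in[k_j,k_{j+1}-1]$. If the mask is on a track, its loss is at most $Y_m$. Otherwise $a<m<a+t$, which has probability at most
$$\frac{t-1}{\ell_j-t+1}\le2\beta\le56\tau.$$
In that event, $m\in W_{j-1}\cap W_j$ and $S_m\subseteq T^{j-1}_a\cup T^j_{a+t}$. By Lemma 4(b), each of these two sets has mass at most $Y_m/(2\tau\kappa)$. Hence $L(S_m)\le Y_m/\tau$ by (2). Combining the two cases,
$$\mathbb EL(S_m)\le57\,Y_m=5700\,(1+2\kappa/\sqrt s)\,\mathrm{OPT}_m.$$
Together with Appendix A.3, this proves Proposition 3. □
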